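# A sparse grid multiplicative bias correction for multivariate bounded data with unknown interaction structure

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct a positive, closed-form multiplicative bias correction (MBC) estimator from Gamma and Beta product kernels. Suppose that a $d$-variate density is positive at $x$ and is a product of $\beta$-Hölder factors, each depending on at most $r$ coordinates. The factors may overlap arbitrarily, and the estimator does not use the factorization. If its extrapolation order exceeds $\beta/r$, its bias is $O(h^{\beta d/(2r)}+n^{-1}h^{-d/2})$ and its variance has exact order $n^{-1}h^{-d/2}$, both in the interior and on the boundary. The optimal mean squared error is $O(n^{-2\beta/(2\beta+r)})$. For four derivatives, this replaces the rate $n^{-8/(8+d)}$ of Funke and Kawka by $n^{-8/(8+r)}$. The rate is minimax, and for $d\ge 2r$ every linear estimator misses it by at least a power of $\log n$. For densities bounded away from zero on the unit cube, a hold-out bandwidth attains the same integrated rate without knowledge of $\beta$ or $r$.

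*Keywords:* Asymmetric kernels, Bias correction, Curse of dimensionality, Sparse grids

## 1. Introduction

Funke and Kawka (2014) carried the MBC techniques of Terrell and Scott (1980, "TS") and Jones et al. (1995, "JLN") over to multivariate bounded data, following univariate work by Hirukawa (2010) and Hirukawa and Sakudo (2014). Let $X_1,\dots,X_n$ be independent with density $f$ on $S=S_1\times\dots\times S_d$, where each $S_j$ is $[0,\infty)$ or $[0,1]$. The estimator to be corrected is that of Bouezmarni and Rombouts (2010),
$$\hat f_b(x)=\frac1n\sum_{i=1}^nK_{b,x}(X_i),\qquad K_{b,x}(y)=\prod_{j=1}^dK_{b_j,x_j}(y_j).$$
In each coordinate we use the appropriate kernel of Chen (1999, 2000) from Table 1.

**Table 1.** Univariate kernels.

| Support | Kernel $K_{b,x}(y)$ | $V(x)$ |
|---|---|---|
| $[0,\infty)$ | Gamma density with shape $x/b+1$ and scale $b$ | $x$ |
| $[0,1]$ | Beta density with parameters $x/b+1$ and $(1-x)/b+1$ | $x(1-x)$ |

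Suppose that $f$ has four bounded continuous derivatives and $f(x)>0$. For these kernels, Theorems 2.1 and 2.2 of Funke and Kawka give a bias of order $h^2$. The variance is of order $n^{-1}h^{-d/2}$ at interior vectors and $O(n^{-1}h^{-d})$ at boundary vectors. Balancing these terms leads to mean squared error (MSE) rates $n^{-8/(8+d)}$ and $n^{-4/(4+d)}$. Their bandwidth condition admits the optimal interior bandwidth only for $d<4$.

Later work refined this theory. Igarashi and Kakizawa (2020a) revisited the variance of the multivariate JLN estimator, and Igarashi and Kakizawa (2020b) developed univariate corrections of higher order. Ouimet (2026) showed that the uncorrected Gamma kernel estimator is not minimax beyond smoothness two. Local polynomial estimators attain the pointwise rate $n^{-2\beta/(2\beta+d)}$ up to the boundary; see Bertin et al. (2023). This exponent cannot be improved over a full Hölder ball, so further progress must exploit structure in $f$.

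Several results of that kind exist. Stone (1994) obtained integrated rates governed by the interaction order, using spline likelihood fits in a specified model for $\log f$. Vandermeulen et al. (2024) obtained the $L^1$ rate $n^{-1/(2+r)}$, up to logarithms, for positive Lipschitz densities that are Markov with respect to a given graph of clique size $r$. Their estimator is a computationally intractable tournament. Rebelles (2015) treated pointwise estimation when the coordinates split into independent blocks.

We show that an explicit MBC estimator exploits any factorization into smooth terms, pointwise and without being told the factorization. With four derivatives and interactions of order $r$, the smoothing bias falls from $h^2$ to $h^{2d/r}$, while the variance has order $n^{-1}h^{-d/2}$ even on the boundary. No independence or conditional independence is needed. For example, ten variables with all pairwise interactions have MSE rate $n^{-4/5}$ instead of $n^{-4/9}$. We also prove that linear estimators, including additive bias corrections with deterministic bandwidths, cannot attain the new rate when $d\ge2r$.

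The construction applies two classical devices to logarithms of kernel estimators. One is the extrapolation of Terrell and Scott. The other is the sparse grid combination of Smolyak (1963) and Griebel et al. (1992), which Bungartz et al. (1994) joined with extrapolation. Goldenshluger and Lepski (2009) use related linear combinations of kernels for additive structure. The main new step is Lemma 5.2. It shows that taking logarithms suppresses the mixed differences responsible for the usual logarithmic loss of sparse grids.

Section 2 defines the estimator and states its properties. Section 3 treats bandwidth selection, and Section 4 concludes. The proofs are in the Appendix.

## 2. Sparse grid MBC estimation

### 2.1. Definition of the estimator

Fix an integer $M\ge1$, the extrapolation order. The Lagrange weights $w_q=\prod_{1\le p\le M,\,p\ne q}q/(q-p)$ satisfy
$$\sum_{q=1}^Mw_q\,q^{-i}=\mathbf 1(i=0),\qquad 0\le i<M.\tag{2.1}$$
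For $q\in\{1,\dots,M\}^d$ write $w_q=\prod_jw_{q_j}$. For $k\in\mathbb N_0$ and $\ell\in\mathbb N_0^d$ put
$$b_j(k)=\frac{4^{-k}}{V_j(x_j)+2^{-k}},\qquad b(\ell,q)=\big(b_j(\ell_j)/q_j\big)_{j\le d},$$
with $V_j$ from Table 1. The kernel with bandwidth $b_j(k)$ has spread of order $2^{-k}$ wherever $x_j$ lies.

Let $|\ell|=\sum_j\ell_j$, $\ell^*=\max_j\ell_j$ and
$$D(\ell)=\max_j\min(\ell_j,\ell^*-\ell_j).$$
Thus $D(\ell)=0$ exactly when all nonzero entries of $\ell$ are equal. For $0<h\le1$ define
$$\Lambda_h=\big\{\ell\in\mathbb N_0^d:\ 2^{|\ell|}(1+D(\ell))^{2d}\le h^{-d/2}\big\}.$$

Let $\iota=(\ell,e,q)$ run over all triples with $\ell\in\Lambda_h$, $e\in\{0,1\}^d$, $e\le\ell$ and $q\in\{1,\dots,M\}^d$. Set
$$c_\iota=(-1)^{|e|}w_q,\qquad K_\iota=K_{b(\ell-e,q),x},\qquad T_\iota=2^{|\ell-e|}.$$
The sparse grid ("SG") estimator is
$$\hat f_{SG,h}(x)=\prod_\iota\Big(\frac1n\sum_{i=1}^nK_\iota(X_i)+\frac{T_\iota}{n}\Big)^{c_\iota}.\tag{2.2}$$
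It is strictly positive and has $O((1+\log(1/h))^d)$ factors. For $d=1$ and $M=2$ the product telescopes to a regularized version of the TS estimator $\hat f_{b/2}^{\,2}/\hat f_b$.

### 2.2. Bias and variance

For a function $\psi$ on a Euclidean space, let $\|\psi\|_\beta$ be its Hölder norm. This is the maximum of the sup norms of the partial derivatives of order at most $\lceil\beta\rceil-1$ and of the Hölder constants, with exponent $\beta-\lceil\beta\rceil+1$, of those of order $\lceil\beta\rceil-1$.

Let $\mathcal A$ be a family of nonempty sets whose union is $\{1,\dots,d\}$. We denote by $\mathcal F(\mathcal A,s,L)$ the class of densities on $S$ of the form
$$f(y)=\prod_{A\in\mathcal A}\psi_A(y_A),\qquad \psi_A:\mathbb R^A\to\mathbb R,\qquad\|\psi_A\|_{s|A|}\le L.\tag{2.3}$$
A product of $\beta$-Hölder factors with at most $r$ arguments each has this form with $s=\beta/r$. Factors with fewer arguments are allowed to be rougher.

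**Assumption 1.** $f\in\mathcal F(\mathcal A,s,L)$ for some $\mathcal A$ and some $0<s<M$, and $f(x)\ge m>0$.

**Assumption 2.** $h\to0$ and $nh^{d/2}\to\infty$.

To describe the variance, put
$$\xi_h(y)=\sum_\iota c_\iota\frac{K_\iota(y)}{E[K_\iota(X_1)]},\qquad \nu_h(x)=h^{d/2}\operatorname{Var}\xi_h(X_1).$$

**Theorem 2.1.** *Under Assumptions 1 and 2, in every dimension and at every location $x\in S$,*
$$\operatorname{Bias}\big(\hat f_{SG,h}(x)\big)=O\big(h^{sd/2}+n^{-1}h^{-d/2}\big),$$
$$\operatorname{Var}\big(\hat f_{SG,h}(x)\big)=\frac{f(x)^2\nu_h(x)}{nh^{d/2}}\Big(1+O\big(h^{sd/2}+(nh^{d/2})^{-1/2}\big)\Big),$$
*and $0<c\le\nu_h(x)\le C$. These bounds hold once $h$ is small enough and $nh^{d/2}$ is large enough. All constants and thresholds depend only on $(d,M,s,L,m)$. Moreover,*
$$\frac{\hat f_{SG,h}(x)-E\hat f_{SG,h}(x)}{\operatorname{Var}(\hat f_{SG,h}(x))^{1/2}}\ \xrightarrow{\ \mathcal D\ }\ \mathcal N(0,1).$$

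**Remark 2.2.** Take $M=5$. A density with four bounded continuous derivatives on $S$ has an extension to $\mathbb R^d$ with finite norm $\|\cdot\|_4$ (Stein, 1970, Chapter VI). Hence the smoothness and positivity assumption of Funke and Kawka implies Assumption 1 with a single factor and $s=4/d$. In that case Theorem 2.1 gives their smoothing bias order $h^2$ and reduces the boundary variance from $n^{-1}h^{-d}$ to $n^{-1}h^{-d/2}$. If $f$ has equally smooth factors with at most $r$ arguments, the same estimator has smoothing bias $O(h^{2d/r})$.

For a positive $C^4$ density on $[0,1]^d$, smoothness of the factors is automatic. Given any factorization with $|A|\le r$, Möbius inversion yields
$$\log f(y)=\sum_{|A|\le r}\ \sum_{A'\subseteq A}(-1)^{|A\setminus A'|}\log f(y_{A'},0),$$
where the coordinates outside $A'$ are set to zero. Every term on the right is $C^4$.

### 2.3. MSE and MISE convergence rates

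Adding the squared bias and the variance gives the following consequence.

**Corollary 2.3.** *Under Assumption 1, the choice $h\asymp n^{-2/(d(2s+1))}$ yields*
$$\operatorname{MSE}\big(\hat f_{SG,h}(x)\big)=O\big(n^{-2s/(2s+1)}\big),$$
*uniformly in $f$ and $x$. The mean integrated squared error (MISE) has the same rate on any set of finite volume on which $f\ge m$. For $s=\beta/r$ the rate is $n^{-2\beta/(2\beta+r)}$.*

We next show that this rate is optimal and in general requires a nonlinear estimator. Call an estimator of $f(x)$ *linear* if it equals $n^{-1}\sum_iG_n(X_i)$ for a deterministic function $G_n$. This function may depend on $x$ and on the class. Let $f_0$ be the product density on $S$ with uniform marginals on $[0,1]$ and standard exponential marginals on $[0,\infty)$.

**Theorem 2.4.** *Fix $x\in S$, $s>0$ and $0<m\le f_0(x)/2$, and let $L$ be sufficiently large in terms of $d$ and $s$. Put $\mathcal F_x=\{f\in\mathcal F(\mathcal A,s,L):f(x)\ge m\}$. There is $c>0$ such that the following hold for all large $n$.*

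*(a) Every estimator $\tilde f$ satisfies*
$$\sup_{f\in\mathcal F_x}E\big(\tilde f-f(x)\big)^2\ge c\,n^{-2s/(2s+1)}.$$

*(b) If $\mathcal A$ contains $p$ pairwise disjoint sets, every linear estimator satisfies*
$$\sup_{f\in\mathcal F_x}E\big(\tilde f-f(x)\big)^2\ge c\,n^{-2s/(2s+1)}(\log n)^{(p-1)(2s+2)/(2s+1)}.$$

If $\mathcal A$ consists of all sets of size $r$, one can take $p=\lfloor d/r\rfloor$. For $d\ge2r$, the estimator (2.2) therefore has a strictly better worst-case rate than every linear estimator, even one designed for $\mathcal A$.

## 3. Bandwidth selection

The bandwidth in Corollary 2.3 depends on $s$. For integrated loss, a standard hold-out version of least squares cross-validation removes this dependence.

Let $S=[0,1]^d$. For integers $0\le a\le\log_2n$, compute $g_a=\min(\hat f_{SG,h_a},\log n)$ with $h_a=2^{-2a/d}$ from the first $n_1=\lceil n/2\rceil$ observations. Let $\hat a$ minimize
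$$\int_S g_a^2-\frac2{n-n_1}\sum_{i>n_1}g_a(X_i).$$

**Theorem 3.1.** *For every $\mathcal A$, $0<s<M$ and $L,m>0$,*
$$E\int_S(g_{\hat a}-f)^2=O\big(n^{-2s/(2s+1)}\big),$$
*uniformly over $f\in\mathcal F(\mathcal A,s,L)$ with $f\ge m$ on $[0,1]^d$.*

## 4. Conclusion

At points of positive density, multiplicative bias correction over a sparse set of bandwidth vectors replaces the dimension in the MSE rate by the interaction order. The result holds up to the boundary and involves no logarithmic loss.

The theory concerns fixed $d$ and the Gamma and Beta kernels. The constants may be large when $d$ is large or $m$ is small, and we make no claim about performance in moderate samples. Like the TS and JLN estimators, (2.2) need not integrate to one. Numerical tuning of $\Lambda_h$ and extensions to other asymmetric kernels are left for future work.

## 5. Appendix

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $(d,M,s,L,m)$. Bounds on derivatives may also depend on their order. We write
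$$T=h^{-d/2},\qquad N=n/T,\qquad P_{\ell,q}\,g=\int_SK_{b(\ell,q),x}(y)g(y)\,dy.$$

**Lemma 5.1.** *Fix one coordinate and drop its index. Let $k\in\mathbb N_0$, $\sigma=2^{-k}$ and $0<\tau\le1$. Let $Y_\tau$ have density $K_{\tau b(k),x}$, and put $\mu_a(\tau)=E[(Y_\tau-x)^a]/\sigma^a$. The following hold uniformly in $x$ and $k$.*

*(i) Each $\mu_a$ extends smoothly to $[0,1]$, each of its derivatives is bounded, and $|\mu_a(\tau)|\le C_a\tau^{\lceil a/2\rceil}$.*

*(ii) $\|K_{\tau b(k),x}\|_\infty\le C2^k$ for $\tau\ge1/M$.*

*(iii) $P(|Y_\tau-x|\le\delta)\ge c\delta$ for $0<\delta\le1$.*

*Proof.* Write $V(y)=y-\kappa y^2$ with $\kappa\in\{0,1\}$, and let $b=\tau b(k)\le1$. Both kernels satisfy $bV(y)K'(y)=(x-y)K(y)$. Integration by parts has no boundary terms and gives
$$E(Y_\tau-x)^{a+1}=b\int\big((y-x)^aV(y)\big)'K(y)\,dy.$$
Expanding $V$ about $x$, we obtain
$$\mu_{a+1}=\frac{\tau}{1+\kappa(a+2)b(k)\tau}\left(\frac{aV(x)}{V(x)+\sigma}\,\mu_{a-1}+\frac{(a+1)V'(x)\sigma}{V(x)+\sigma}\,\mu_a\right),$$
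where the first term is absent for $a=0$. Since $\mu_0=1$ and $|V'(x)|\le1$, induction proves (i).

The variance of $Y_\tau$ is $b(x+b)$ for the Gamma kernel. For the Beta kernel it is $b(x+b)(1-x+b)/\{(1+2b)^2(1+3b)\}$. Both are at least $b(V(x)+b)/36\ge c\tau^2\sigma^2$. The kernels are log-concave, and a univariate log-concave density is bounded by the reciprocal of its standard deviation (Lovász and Vempala, 2007, Lemma 5.5). This proves (ii).

By (i) and Chebyshev's inequality, $P(|Y_\tau-x|\le R)\ge1/2$ for a constant $R\ge1$. The kernel is unimodal with mode $x$, so $|Y_\tau-x|$ has a nonincreasing density. Hence $P(|Y_\tau-x|\le\delta)\ge\delta/(2R)$. ∎

Call a function $g$ *admissible* if it has the form (2.3) with $s<M$, is nonnegative on $S$, and satisfies $g(x)\ge m$. It need not integrate to one. Such a function is bounded, and it is at least $m/2$ on a neighbourhood of $x$ of fixed size. Lemma 5.1(iii) therefore gives a constant $c_0>0$ with
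$$c_0\le P_{\ell,q}\,g\le C\qquad\text{for all }\ell,q.\tag{5.1}$$
Define
$$F_g(\ell)=\sum_qw_q\log P_{\ell,q}\,g,\qquad \Delta F_g(\ell)=\sum_{e\in\{0,1\}^d,\ e\le\ell}(-1)^{|e|}F_g(\ell-e).$$

**Lemma 5.2.** *There is $\eta=\eta(s,M)>0$ such that every admissible $g$ satisfies*
$$|\Delta F_g(\ell)|\le C\,2^{-s|\ell|-\eta D(\ell)}\qquad\text{for all }\ell\in\mathbb N_0^d.$$

*Proof.* **Step 1: decomposition of the factors.** On each $\mathbb R^A$ choose a smooth, compactly supported kernel with integral one and vanishing moments of orders $1,\dots,\lceil sd\rceil$. Let $\psi_{A,k}$ be the convolution of $\psi_A$ with this kernel at scale $2^{-k-k_0}$. Taylor's formula gives
$$\|\psi_{A,k}-\psi_A\|_\infty\le C2^{-s|A|(k+k_0)}.$$
We can therefore fix $k_0$ so that $g_{\mathbf k}=\prod_A\psi_{A,k_A}$ satisfies $\|g_{\mathbf k}-g\|_\infty\le c_0/2$ for every $\mathbf k\in\mathbb N_0^{\mathcal A}$. In particular, $P_{\ell,q}\,g_{\mathbf k}\ge c_0/2$.

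For $k\ge1$ put $\varphi_{A,k}=2^{s|A|k}(\psi_{A,k}-\psi_{A,k-1})$. For every multi-index $\alpha$,
$$\|\partial^\alpha\psi_{A,k}\|_\infty\le C2^{k|\alpha|},\qquad\|\partial^\alpha\varphi_{A,k}\|_\infty\le C2^{k|\alpha|}.\tag{5.2}$$
The second bound holds because the difference of two consecutive kernels, and each derivative of that difference, annihilates the Taylor polynomial of $\psi_A$.

Let $U(\ell,\mathbf k)$ be the mixed backward difference of $\mathbf k\mapsto\Delta F_{g_{\mathbf k}}(\ell)$, formed in the same way as $\Delta$. Its sum over $\{0,\dots,i\}^{\mathcal A}$ telescopes to $\Delta F_{g_{(i,\dots,i)}}(\ell)$, which tends to $\Delta F_g(\ell)$. Hence
$$|\Delta F_g(\ell)|\le\sum_{\mathbf k}|U(\ell,\mathbf k)|.\tag{5.3}$$

Fix $\ell$ and $\mathbf k$, and set
$$\bar k_j=\max_{A\ni j}k_A,\qquad\Sigma_j=\sum_{A\ni j}k_A,\qquad\|\mathbf k\|=\sum_A|A|k_A=\sum_j\Sigma_j,$$
$$W=\sum_j\big(\Sigma_j-\bar k_j+|\bar k_j-\ell_j|\big).$$
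Introduce a variable $t_A\in[0,1]$ for each $A$ with $k_A\ge1$, and put
$$g^t=\prod_{A:\,k_A\ge1}(\psi_{A,k_A}-t_A\varphi_{A,k_A})\prod_{A:\,k_A=0}\psi_{A,0}.$$
The difference in $k_A$ corresponds to the functional $\mathcal D_A\phi=\phi(0)-\phi(2^{-s|A|k_A})$ in the variable $t_A$. It satisfies
$$|\mathcal D_A\phi|\le2^{-s|A|k_A}\|\phi\|_{C^1}.\tag{5.4}$$

**Step 2: the gain from extrapolation.** We claim that, with $\eta_0=\min(s,M-s)$,
$$|U(\ell,\mathbf k)|\le C2^{-s\|\mathbf k\|-M\sum_j(\ell_j-\bar k_j)_+}\le C2^{-s|\ell|-\eta_0W}.\tag{5.5}$$
The second inequality follows from the identity
$$s\|\mathbf k\|+M\sum_j(\ell_j-\bar k_j)_+-s|\ell|=\sum_j\Big(s(\Sigma_j-\bar k_j)+s(\bar k_j-\ell_j)_++(M-s)(\ell_j-\bar k_j)_+\Big).$$

To prove the first, call $j$ *fine* if $\ell_j>\bar k_j$. In a fine coordinate, $\Delta F$ uses the $2M$ bandwidths
$$b_j(\ell_j-e)/q=\tau_{e,q}\,b_j(\bar k_j),\qquad e\in\{0,1\},\ 1\le q\le M,$$
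with weights $(-1)^ew_q$. Since $2^kb_j(k)$ is nonincreasing in $k$, we have $\tau_{e,q}\le\rho_j:=2^{\bar k_j+1-\ell_j}\le1$. By (2.1),
$$\sum_{e,q}(-1)^ew_q\,\tau_{e,q}^{\,i}=0,\qquad0\le i<M.\tag{5.6}$$

Apply Lemma 5.1 at level $\bar k_j$, with $\sigma=2^{-\bar k_j}$. Taylor's formula with integral remainder gives
$$E\phi(Y_{\tau_{e,q}})=\sum_{a<2M}\frac{\mu_a(\tau_{e,q})}{a!}\sigma^a\phi^{(a)}(x_j)+\rho_j^M\int\sigma^{2M}\phi^{(2M)}\,d\pi_{e,q}.$$
Here $\pi_{e,q}$ is a positive measure independent of $\phi$, with mass $\mu_{2M}(\tau_{e,q})/((2M)!\,\rho_j^M)\le C$. For $(\tau,u)\in[0,1]^{1+2M}$ define
$$Q^j_{\tau,u}\phi=\sum_{a<2M}\frac{\mu_a(\tau)}{a!}\sigma^a\phi^{(a)}(x_j)+\sum_{e,q}u_{e,q}\int\sigma^{2M}\phi^{(2M)}\,d\pi_{e,q}.$$
Integration against the kernel indexed by $(e,q)$ is then $Q^j_{\tau,u}$ at $(\tau,u)=(\tau_{e,q},\rho_j^M\mathbf 1_{e,q})$, where $\mathbf 1_{e,q}$ is the corresponding unit vector. For functions $\phi$ of $(\tau,u)$ put
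$$\mathcal E_j\phi=\sum_{e,q}(-1)^ew_q\,\phi(\tau_{e,q},\rho_j^M\mathbf 1_{e,q}).$$
Replacing the second argument by zero costs at most $C\rho_j^M\|\phi\|_{C^1}$. A Taylor expansion in $\tau$ and (5.6) then yield
$$|\mathcal E_j\phi|\le C\rho_j^M\|\phi\|_{C^M}.\tag{5.7}$$

In each coordinate that is not fine, fix one of the at most $2M$ kernels that occur, and integrate $g^t$ against it. In each fine coordinate apply $Q^j_{\tau_j,u_j}$. The result is a function $J$ of $t$ and the $(\tau_j,u_j)$, defined on a unit cube.

By (5.2), $g^t$ is a polynomial in $t$ whose coefficients have $\partial^\alpha$-derivatives bounded by $C\prod_j2^{\bar k_j\alpha_j}$. These powers cancel the powers of $\sigma$ in the $Q^j$. Together with Lemma 5.1(i), this shows that $J$ and each of its partial derivatives are bounded by constants.

Fix $\lambda\in C^\infty(\mathbb R)$ with $\lambda=\log$ on $[c_0/4,\infty)$. The derivatives of $\lambda\circ J$ are bounded as well. At the points evaluated by $\prod_A\mathcal D_A\prod_j\mathcal E_j$, the value of $J$ has the form $P_{\ell',q}\,g_{\mathbf k'}\ge c_0/2$. Thus $U(\ell,\mathbf k)$ is a linear combination, with boundedly many bounded coefficients, of the numbers
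$$\Big(\prod_{A:\,k_A\ge1}\mathcal D_A\prod_{j\text{ fine}}\mathcal E_j\Big)(\lambda\circ J).$$
These functionals act on disjoint groups of variables and commute with differentiation in the other groups. The bounds (5.4) and (5.7) therefore multiply, which proves (5.5).

**Step 3: the gain from the logarithm.** We show that
$$|U(\ell,\mathbf k)|\le C2^{-s|\ell|-\eta(W+D(\ell))},\qquad\eta=\min\Big(\frac14,\frac{\eta_0}{2s+7}\Big).\tag{5.8}$$
Choose $B\in\mathcal A$ for which $k^*:=k_B$ is maximal. The definition of $W$ implies
$$|\ell_j-k^*|\le W\ \ (j\in B),\qquad k_A\le W\ \ (A\ne B,\ A\cap B\ne\emptyset),\qquad D(\ell)\le\ell^*\le k^*+W.\tag{5.9}$$

Let $\gamma\ge0$ be a constant to be fixed below. If $\ell$ vanishes outside $B$, then $D(\ell)\le2W$. If $k^*\le(2s+5)W+\gamma$, then $D(\ell)\le(2s+6)W+\gamma$. In both cases (5.8) follows from (5.5).

It remains to consider the case where $\ell_i\ge1$ for some $i\notin B$ and $k^*>(2s+5)W+\gamma$. Then $\ell_j\ge1$ for all $j\in B$. Form $g^{t,0}$ from $g^t$ by replacing $y_j$ with $x_j$, for all $j\in B$, in every factor except the one indexed by $B$. By (5.2) and (5.9), the coefficients of the polynomial $g^t-g^{t,0}$ are bounded by $C2^W\sum_{j\in B}|y_j-x_j|$.

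For each pair of vectors $(e,q)$ occurring in $\Delta F$, put
$$J(t)=P_{\ell-e,q}\,g^t,\qquad J^0(t)=P_{\ell-e,q}\,g^{t,0}.$$
These polynomials have bounded coefficients. By Lemma 5.1(i) and (5.9), corresponding coefficients differ by at most $C2^{2W-k^*}\le C2^{-\gamma}$, with $C$ independent of $\gamma$. Fix $\gamma$ so that $|J-J^0|\le c_0/4$ on the unit cube. The function $\lambda\circ J-\lambda\circ J^0$ and each of its derivatives are $O(2^{2W-k^*})$. By (5.4), replacing every $J$ with $J^0$ changes $U(\ell,\mathbf k)$ by at most $C2^{-s\|\mathbf k\|+2W-k^*}$.

After this replacement the expression vanishes. Indeed, at the points evaluated by $\prod_A\mathcal D_A$ we have $J^0\ge c_0/4$, so $\lambda\circ J^0=\log J^0$. Since the kernel is a product, $J^0=J_1J_2$, where $J_1$ depends on $(e,q)$ only through the coordinates in $B$, and $J_2$ only through those outside $B$. The difference in coordinate $i$ annihilates $\log|J_1|$. The difference in any coordinate of $B$ annihilates $\log|J_2|$.

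Since $\|\mathbf k\|\ge|\ell|-W$, it follows that
$$|U(\ell,\mathbf k)|\le C2^{-s|\ell|+(s+2)W-k^*}.$$
Finally, $k^*-(s+2)W\ge(k^*+W)/2\ge(W+D(\ell))/4$. This proves (5.8).

**Step 4: summation.** Fix $\ell$ and a value of $W$. For $A\in\mathcal A$ choose $j\in A$. Either $k_A=\bar k_j$, in which case $|k_A-\ell_j|\le W$, or $k_A\le\Sigma_j-\bar k_j\le W$. So at most $(3W+2)^{|\mathcal A|}$ vectors $\mathbf k$ have this value of $W$. Inserting (5.8) into (5.3) and summing over $W$ completes the proof. ∎

**Lemma 5.3.** *For $\theta\in\{1/2,1\}$ we have $\sum_\iota T_\iota^\theta\le CT^\theta$. For admissible $g$, the quantity $\Phi(g)=\sum_\iota c_\iota\log\int K_\iota g$ satisfies*
$$|\Phi(g)-\log g(x)|\le CT^{-s}.$$

*Proof.* At most $C(1+D)^{d-2}$ vectors $\ell$ have a given value of $|\ell|$ and $D(\ell)=D$. For $D=0$, the vector is determined by its support and $|\ell|$. For $D\ge1$, each entry equals $a_j$ or $\ell^*-a_j$, where $a_j=\min(\ell_j,\ell^*-\ell_j)\le D$. A maximal entry is of the second type with $a_j=0$, and some other entry has $a_j=D$. The types, the $a_j$ and $|\ell|$ determine $\ell$, which gives the count.

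Summing geometric series in $|\ell|$, we get
$$\sum_{\ell\in\Lambda_h}2^{\theta|\ell|}\le CT^\theta\sum_{D\ge0}(1+D)^{d-2-2d\theta}\le CT^\theta,$$
$$\sum_{\ell\notin\Lambda_h}2^{-s|\ell|-\eta D(\ell)}\le CT^{-s}\sum_{D\ge0}(1+D)^{d-2+2ds}\,2^{-\eta D}\le CT^{-s}.$$
The first line proves the first assertion.

By Lemma 5.2, the series $\sum_\ell\Delta F_g(\ell)$ converges absolutely. Its sum over $\{0,\dots,i\}^d$ is $F_g(i,\dots,i)$, which tends to $\log g(x)$ by Lemma 5.1(i) and (2.1). Since $\Phi(g)=\sum_{\ell\in\Lambda_h}\Delta F_g(\ell)$, the second line proves the second assertion. ∎

**Proof of Theorem 2.1.** *Linearization.* Put
$$I_\iota=EK_\iota(X_1),\qquad v_\iota=\frac{T_\iota}n,\qquad\zeta_\iota=\frac1{nI_\iota}\sum_iK_\iota(X_i)-1,\qquad Z_\iota=\log\Big(1+\zeta_\iota+\frac{v_\iota}{I_\iota}\Big).$$
Then $\hat f_{SG,h}(x)=\exp(\Phi(f)+Z)$ with $Z=\sum_\iota c_\iota Z_\iota$. We may assume $N\ge1$, so that $v_\iota\le1$.

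By (5.1) and Lemma 5.1(ii), both the sup norm and the second moment of $K_\iota(X_1)/I_\iota$ are at most $CT_\iota$. Bernstein's inequality gives
$$P(|\zeta_\iota|>u)\le2\exp\big(-c\min(u^2,u)/v_\iota\big).$$
In particular, $\zeta_\iota/\sqrt{v_\iota}$ has uniformly exponential tails.

On $\{\zeta_\iota\ge-1/2\}$ we have $|Z_\iota|\le2|\zeta_\iota|+Cv_\iota$ and $|Z_\iota-\zeta_\iota|\le C(\zeta_\iota^2+v_\iota)$. The complement has probability at most $2e^{-c/v_\iota}$, and there $|\zeta_\iota|\le1$ and $|Z_\iota|\le\log(C/v_\iota)$. Since $v^{-1/2}\log(C/v)=o(1/v)$ as $v\to0$, we conclude that
$$E\exp\big(c|Z_\iota|/\sqrt{v_\iota}\big)\le C,\qquad\|Z_\iota-\zeta_\iota\|_{L^2}\le Cv_\iota.\tag{5.10}$$

Lemma 5.3 gives $\sum_\iota|c_\iota|\sqrt{v_\iota}\le CN^{-1/2}$ and $\sum_\iota|c_\iota|v_\iota\le C/N$. Jensen's inequality, with weights proportional to $|c_\iota|\sqrt{v_\iota}$, now yields $E\exp(c\sqrt N|Z|)\le C$. For large $N$ it follows that
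$$\|e^Z-1-Z\|_{L^2}\le\|Z^2e^{|Z|}\|_{L^2}\le C/N.$$

Only $\ell=0$ contributes to $\sum_\iota c_\iota$, so $E\xi_h(X_1)=\sum_\iota c_\iota=1$. Together with (5.10), this gives
$$\hat f_{SG,h}(x)=e^{\Phi(f)}\Big(\frac1n\sum_{i=1}^n\xi_h(X_i)+R\Big),\qquad\|R\|_{L^2}\le C/N.\tag{5.11}$$
By Lemma 5.3, $e^{\Phi(f)}=f(x)(1+O(T^{-s}))$. Taking expectations proves the bias bound.

*Order of the variance.* The triangle inequality and Lemma 5.3 give
$$\|\xi_h\|_\infty\le CT,\qquad E\xi_h(X_1)^2\le CT.$$
Hence $\nu_h(x)\le C$.

For the lower bound, take a smooth compactly supported $\chi:\mathbb R^d\to[0,1]$ with $\chi(0)=1$. For a constant $\Gamma\ge1$ and $T\ge\Gamma$, set
$$\sigma=(\Gamma/T)^{1/d},\qquad\phi(y)=\chi((y-x)/\sigma),\qquad\varepsilon=\sigma^{sd}.$$
The function $g=f(1+\varepsilon\phi)$ is admissible once $\{1,\dots,d\}$ is included in $\mathcal A$, with a Hölder bound independent of $\Gamma$. Lemma 5.3 gives
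$$\Phi(g)-\Phi(f)=\log(1+\varepsilon)+O(T^{-s}).$$
On the other hand, $a_\iota=E[K_\iota(X_1)\phi(X_1)]/I_\iota$ lies in $[0,1]$, so
$$\Phi(g)-\Phi(f)=\sum_\iota c_\iota\log(1+\varepsilon a_\iota)=\varepsilon E[\xi_h(X_1)\phi(X_1)]+O\big(\varepsilon^2(1+\log T)^d\big).$$
Comparing the two expressions,
$$E[\xi_h(X_1)\phi(X_1)]\ge1-C\Gamma^{-s}-C\varepsilon(1+\log T)^d.$$
This is at least $1/2$ if we first fix $\Gamma$ large and then take $T$ large. Since $E\phi(X_1)^2\le C\Gamma/T$, the Cauchy–Schwarz inequality yields $E\xi_h(X_1)^2\ge cT$. As $E\xi_h(X_1)=1$, we obtain $\nu_h(x)\ge c$ for large $T$.

*Conclusion.* The average in (5.11) has variance $\nu_h(x)/N$, and adding $R$ changes this by $O(N^{-3/2})$. This proves the variance formula. The third-moment Lyapunov ratio of the average is at most $CT/\sqrt{nT}=CN^{-1/2}$. Since also $\sqrt N\|R\|_{L^2}\to0$, asymptotic normality follows. ∎

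**Proof of Theorem 2.4.** In this proof constants may depend on $x$, and $E_0$ denotes expectation under $f_0$. Let $B_1,\dots,B_p\in\mathcal A$ be disjoint, with $p=1$ for part (a). Take a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1/4,1/4]$ and vanishes outside $[-1/2,1/2]$. For integers $a\ge1$ put
$$\phi_{i,a}(y)=\prod_{j\in B_i}\chi\big(2^{a/|B_i|}(y_j-x_j)\big),\qquad\tilde\phi_{i,a}=\phi_{i,a}-E_0\phi_{i,a}.$$
The marginals of $f_0$ are bounded by one, so $E_0\phi_{i,a}\le2^{-a}$. Consequently
$$\tilde\phi_{i,a}(x)\ge\tfrac12,\qquad|E_0[\tilde\phi_{i,a}\tilde\phi_{i,a'}]|\le2^{-\max(a,a')}.\tag{5.12}$$

Every finite sum $u_i=\sum_a\epsilon_a2^{-sa}\tilde\phi_{i,a}$ with $|\epsilon_a|\le1$ satisfies $\|u_i\|_\beta\le C(d,s)$, where $\beta=s|B_i|$. To see this, put $\lambda_a=2^{a/|B_i|}$, so that $2^{-sa}=\lambda_a^{-\beta}$. Derivatives of order below $\beta$ are bounded by geometric series. If $\beta$ has fractional part $\gamma>0$, the Hölder condition follows from
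$$\sum_a\lambda_a^{-\gamma}\min(1,\lambda_a\delta)\le C\delta^\gamma.$$
If $\beta$ is an integer, the derivatives of order $\beta$ of the $a$-th term are bounded and supported in $\{1/4\le\lambda_a|y_{B_i}-x_{B_i}|_\infty\le1/2\}$. Each point lies in at most $d+1$ of these sets.

It follows that, for a small fixed $\varepsilon>0$ and large $L$, all functions
$$f_0\prod_{i=1}^p(1+\varepsilon u_i)\tag{5.13}$$
belong to $\mathcal F_x$. They integrate to one because the blocks are independent under $f_0$. Each marginal of $f_0$, extended smoothly to $\mathbb R$ with bounded derivatives, is absorbed into a factor containing its coordinate.

(a) Let $a\ge1$ be minimal with $2^{(2s+1)a}\ge n$, and put $f_1=f_0(1+\varepsilon2^{-sa}\tilde\phi_{1,a})$. By (5.12), the chi-square divergence of $f_1$ from $f_0$ is at most $\varepsilon^2/n$, and $|f_1(x)-f_0(x)|\ge cn^{-s/(2s+1)}$. The divergence of the $n$-fold products is therefore bounded. The two-point inequality (Tsybakov, 2009, Theorem 2.2) bounds the maximal MSE below by a constant times $|f_1(x)-f_0(x)|^2$.

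(b) We use the familiar principle that a linear estimator must also control its bias on mixtures of the class; compare Donoho and Johnstone (1998). Let $\mathcal R$ be its maximal risk, which we may assume finite. The bias $\int G_nf-f(x)$ is linear in $f$ and bounded in absolute value by $\sqrt{\mathcal R}$ on $\mathcal F_x$. Also $\operatorname{Var}_0G_n(X_1)\le n\mathcal R$.

For an integer $J\ge p$, choose in (5.13)
$$u_i=\sum_{a=1}^J\cos(a\theta+\omega_i)\,2^{-sa}\tilde\phi_{i,a}.$$
Multiply the resulting density by $\exp(-\mathrm i(J\theta+\omega_1+\dots+\omega_p))$ and average over $(\theta,\omega)\in[0,2\pi]^{p+1}$. The result is $(\varepsilon/2)^p2^{-sJ}f_0\,g$, where
$$g=\sum_{\substack{a_1+\dots+a_p=J\\ a_i\ge1}}\ \prod_{i=1}^p\tilde\phi_{i,a_i}.$$
Linearity of the bias gives
$$|E_0[G_ng]-f_0(x)g(x)|\le C2^{sJ}\sqrt{\mathcal R}.$$

By independence and (5.12), we have $E_0g=0$, $g(x)\ge cJ^{p-1}$ and
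$$E_0g^2\le\sum_{a,a'}2^{-\sum_i\max(a_i,a_i')}=2^{-J}\sum_{a,a'}2^{-\sum_i|a_i-a_i'|/2}\le C2^{-J}J^{p-1}.$$
Here $a$ and $a'$ range over the index set defining $g$. The Cauchy–Schwarz inequality gives $|E_0[G_ng]|\le(n\mathcal R\,E_0g^2)^{1/2}$. Hence
$$J^{p-1}\le C\sqrt{\mathcal R}\,\Big(2^{sJ}+(n2^{-J}J^{p-1})^{1/2}\Big).$$
Take $J$ minimal with $2^{(2s+1)J}\ge n(\log n)^{p-1}$. Then $J\asymp\log n$, and the last bracket is at most $C2^{sJ}$. Thus $\mathcal R\ge cJ^{2(p-1)}2^{-2sJ}$, which is the stated bound. ∎

**Proof of Theorem 3.1.** For large $n$ we have $\|f\|_\infty\le\log n$, so truncation does not increase the error. Condition on the first $n_1$ observations and put
$$\delta_a^2=\int(g_a-f)^2,\qquad\epsilon_a=\frac1{n-n_1}\sum_{i>n_1}(g_a-f)(X_i)-\int(g_a-f)f.$$
Up to a term independent of $a$, the selection criterion equals $\delta_a^2-2\epsilon_a$.

The variables $(g_a-f)(X_i)$ are bounded by $\log n$ and have variance at most $C\delta_a^2$. By Bernstein's inequality and a union bound, with probability at least $1-1/n$,
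$$|\epsilon_a|\le\delta_a^2/4+C(\log n)^2/n\qquad\text{for all }a.$$
On this event $\delta_{\hat a}^2\le3\min_a\delta_a^2+C(\log n)^2/n$. On its complement $\delta_{\hat a}^2\le(\log n)^2$. Therefore
$$E\delta_{\hat a}^2\le3\min_aE\delta_a^2+C(\log n)^2/n.$$
Choose $a$ with $2^a\asymp n^{1/(2s+1)}$ and apply Corollary 2.3. ∎
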